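# Selective sampling with an undecided expert

Claude

*Autonomous unpublished manuscript*

A moderator who consults an expert only on cases that precedent leaves open always decides consistently. For homogeneous linear separators and Gaussian cases in $d$ dimensions, Banerjee, Halpern and Peters showed that this takes $\Theta(d^{3/2}\log T)$ consultations in $T$ rounds, provided that the expert follows a hypothesis fixed in advance. We ask what it takes when the expert has no such hypothesis. If the expert flips a coin on each open case, at most $2d+10\log T+O(1)$ consultations are needed in expectation, so the dimension becomes a one-time charge. If each ruling has probability at least $\epsilon$, the largest possible coefficient of $\log T$ is $\Theta(\min\{1/\epsilon,d^{3/2}\})$. The effect does not depend on randomness. An expert who follows a fixed hypothesis, but inherits one precedent that contradicts it, is consulted at most $(27+o(1))\log T$ times in every dimension. The same holds for an expert with arbitrarily small label noise, and for a court with two judges who disagree.

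Additional Key Words and Phrases: Selective sampling, CAL algorithm, precedent, random cones, Gaussian isoperimetry.

## 1 INTRODUCTION

An institution that respects its own precedents can decide consistently even if nobody in it knows what the rule is going to be. Here are three examples.

**Vignette 1.** *Mara runs a new online forum and has no content policy. Her moderators send her a post only when her earlier rulings do not settle it. She decides such posts on a whim, and each decision is binding from then on.*

**Vignette 2.** *Justice Okafor has a complete theory of the law. On taking office, he finds one precedent that contradicts it. He lets that precedent stand, with everything that it implies, and decides every open case according to his theory.*

**Vignette 3.** *A high court has one liberal and one conservative judge, each with a complete theory of the law. Open cases are assigned by lot, and each judge is bound by the other's rulings.*

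How many cases will these experts have to hear? Banerjee, Halpern and Peters [5] answer this for an expert whose rulings all come from one hypothesis, chosen before the first case. They observe that real experts may instead build their hypothesis as cases arrive, and that this invites manipulation. We ask what it does to the expert's workload.

One might expect an expert without a coherent view to generate more work, since there is nothing for the moderators to learn. In fact, in high dimensions all three experts above generate far less. A fixed hypothesis must survive every ruling, and so rulings that follow it almost never discard most of the remaining possibilities. We show that a constant fraction of open cases offer the chance to make such a sweeping ruling, whatever the dimension and whatever the earlier precedents. An expert who is not protecting a surviving hypothesis regularly takes that chance.

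### 1.1 Our model

Fix $d\ge2$. Cases $X_1,X_2,\ldots$ are i.i.d. with the standard Gaussian distribution $\gamma$ on $\mathbb R^d$. (Any invertible covariance reduces to this by a linear change of coordinates.) A hypothesis is a nonzero vector $w$, which gives $x$ the label $\operatorname{sign}\langle x,w\rangle$. The *version space* after round $t$ is the cone
$$V_t=\{w: Y_s\langle X_s,w\rangle\ge0\text{ for all }s\le t\},\qquad V_0=\mathbb R^d .$$

A case $x$ is *open* for a cone $K$ if $\langle x,\cdot\rangle$ takes both signs on $K$. The moderator runs the CAL algorithm [12]. If $X_t$ is not open for $V_{t-1}$, then $Y_t$ is the label that precedent forces. Otherwise the moderator queries the expert, who chooses $Y_t\in\{-1,1\}$. The *cost* $C_T$ is the number of queries in the first $T$ rounds.

An *expert* is any way of making these choices from the history, the current case and private randomness. Either ruling on an open case leaves a version space with nonempty interior, so the decisions are consistent for every expert. For $0\le\epsilon\le1/2$, the expert is *$\epsilon$-undecided* if, given the history and the current open case, each label has probability at least $\epsilon$. Every expert is $0$-undecided, and a $1/2$-undecided expert flips fair coins. The *rate* of an expert is
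$$\limsup_{T\to\infty}\frac{\mathbb E\,C_T}{\log T}.$$

Logarithms are natural. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 RESULTS

An expert with a fixed hypothesis has rate $\Theta(d^{3/2})$. Moreover, for every selective sampling algorithm, the worst-case expected cost over such experts is $\Omega(d\log T)$ [5, Theorem 3 and Proposition 3]. Our theme is that this dependence on $d$ is fragile.

### 2.1 Bounds on cost

The case $d=2$, which is essentially that of thresholds, gives little warning of this. There the version space is an arc, and each open case cuts it at a uniform point. A fixed hypothesis tends to lie in the longer piece, while a coin has no such preference, but this changes the rate by only a factor of two. In general, the factor is of order $d^{3/2}$.

**Theorem 1.**

1. *For $\epsilon>0$, every $\epsilon$-undecided expert and every $T\ge1$,*
$$\mathbb E\,C_T\le\frac{d+5\log T+O(1)}{\epsilon}.$$
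2. *For the expert who flips fair coins and every $T\ge2d$, we have $\mathbb E\,C_T\ge2d-O(\sqrt d)$.*

Thus a coin-flipping expert is consulted $(2+o(1))d$ times whenever $T\ge2d$ and $\log T=o(d)$. The logarithmic term cannot be avoided either.

**Proposition 1.** *For every expert, $\liminf_{T\to\infty}C_T/\log T\ge1/2$ almost surely.*

The main step toward Theorem 1 is an inequality in which the dimension does not appear. Let $K$ be a polyhedral cone with nonempty interior, and let $X\sim\gamma$. Write $p(K)$ for the probability that $X$ is open for $K$, and let
$$K^\pm=\{w\in K:\pm\langle X,w\rangle\ge0\}.$$
For $0<p<1$, let $a$ be such that $[-a,a]$ has standard normal measure $p$, and put
$$\psi(p)=\frac{1-e^{-a^2/2}}{p^2}.$$
This is the Gaussian measure of the centered disc of radius $a$, divided by that of the circumscribed square. Hence $\psi$ is continuous, $\psi<1$, and $\psi(p)\to\pi/4$ as $p\to0$.

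**Lemma 1.** *If $p=p(K)<1$, then*
$$\mathbb E\,[\,p(K^+)+p(K^-)\mid X\text{ is open}\,]\le(1+\psi(p))\,p.$$

*Proof.* Let $P=\{x:\langle x,w\rangle\le0\text{ for all }w\in K\}$ be the polar cone. A case fails to be open exactly when it lies in $P\cup-P$. So $\gamma(P)=(1-p)/2>0$, and in particular $K$ contains no line.

Let $X'$ be an independent copy of $X$. Let $E$ be the event that $X$ is open for $K$ and $X'$ is open for both $K^+$ and $K^-$. A case that is open for either piece is open for $K$, so
$$\mathbb E\,[(p(K^+)+p(K^-))\mathbb 1_{X\text{ open}}]\le p^2+\Pr(E).$$
It suffices to show that $\Pr(E)\le1-e^{-a^2/2}$.

Put $X_\theta=X\cos\theta+X'\sin\theta$, and let $I$ be the set of $\theta\in\mathbb R/2\pi\mathbb Z$ with $X_\theta\in\operatorname{int}P$. Since $\operatorname{int}P$ is a convex cone, $I$ is an arc or is empty. On $E$, each of $K^+$ and $K^-$ contains a nonzero vector orthogonal to $X'$. The segment joining these vectors contains a nonzero $w\in K$ orthogonal to both $X$ and $X'$. No interior point of $P$ is orthogonal to $w$. Thus $E$ implies $I=\emptyset$.

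For $N\ge4$, go once around the angles $2\pi k/N$ and count the steps that leave $I$. There is at most one, and there is none if $I$ is empty. By rotation invariance,
$$\Pr(I\ne\emptyset)\ge N\Pr(X_0\in P,\ X_{2\pi/N}\notin P).$$
Borell's theorem [9] says that among sets $A$ of a given Gaussian measure, halfspaces minimize $\Pr(X_0\in A,\ X_\theta\notin A)$ for $0\le\theta\le\pi/2$. We may therefore replace $P$ on the right by $H=\{x:x[1]>a\}$.

The right side is now the expected number of steps that leave $H$. This number is at most one, and as $N\to\infty$ it converges to the indicator of $X[1]^2+X'[1]^2>a^2$. Hence $\Pr(I\ne\emptyset)\ge e^{-a^2/2}$. □

Our second theorem gives the whole tradeoff between indecision and workload. In particular, the coefficient $1/\epsilon$ of $\log T$ in Theorem 1 has the right order until it reaches the rate of a fixed hypothesis.

**Theorem 2.** *For all $d\ge2$ and $0\le\epsilon\le1/2$, the supremum of the rates of $\epsilon$-undecided experts is $\Theta(\min\{1/\epsilon,\ d^{3/2}\})$, where $1/0=\infty$.*

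### 2.2 Experts with fixed views

The costly expert in Theorem 2 keeps adjusting its views to the precedents. The experts in Vignettes 2 and 3 do not. Say that an expert *follows the rule* $q:\mathbb R^d\to[0,1]$, a Borel function, if it labels an open case $x$ positive with probability $q(x)$, whatever the history. A unit vector $u$ is *regular* for $q$ if $q$ is continuous at almost every point of the hyperplane $u^\perp$. For example, if $q$ is the rule given by a unit hypothesis $w^*$, then every unit vector other than $\pm w^*$ is regular.

For every expert, the cones $V_t$ almost surely shrink to the ray through a single unit vector $w_\infty$ (Lemma 4). We call $w_\infty$ the *final law*.

**Theorem 3.** *Suppose that from some almost surely finite stopping time on, the expert follows a rule $q$. Almost surely on the event that $w_\infty$ is regular for $q$,*
$$\limsup_{T\to\infty}\frac{C_T}{\log T}\le27 .$$
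*If this event has probability one, the expert has rate at most $27$.*

**Corollary 1.** *In every dimension, each of the following experts has rate between $1/2$ and $27$:*

1. *an expert who follows a continuous rule, such as a logistic model;*
2. *an expert who follows a hypothesis $w^*$, except that each ruling is independently reversed with a fixed probability in $(0,1)$;*
3. *an expert who follows $w^*$ exactly, starting at a stopping time at which $w^*$ is outside the version space;*
4. *a finite panel of at least two judges with distinct unit hypotheses, where each open case independently goes to judge $i$ with probability $\beta_i>0$.*

*Proof.* By Proposition 1, Fatou's lemma and Theorem 3, it suffices to show that $w_\infty$ is almost surely regular. This is immediate in (1). There are infinitely many queries, so in (2) some ruling excludes $w^*$ and another excludes $-w^*$. In (3), $w^*$ is already excluded, and the next ruling excludes $-w^*$.

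In (4), let the hypotheses be $w_1,\ldots,w_k$. Only the vectors $\pm w_i$ can fail to be regular, and the first ruling of judge $i$ excludes $-w_i$. It remains to exclude, say, $w_1$, and we may assume that $w_2\ne-w_1$.

While $w_1$ is in the version space, it is almost surely in the interior. So the version space contains a point $w'\ne w_1$ of the segment $[w_1,w_2]$. Wait for the next case that separates $w_1$ from $w'$. If $w_1$ has survived until then, so has $w'$. The case is then open, and judges 1 and 2 disagree on it. With probability $\beta_2$ it goes to judge 2, who excludes $w_1$. Repeating the argument excludes $w_1$ almost surely. □

So the rate is of order $d^{3/2}$ with no noise, and is at most $27$ with arbitrarily small positive noise.

## 3 RELATED WORK

The closest work is [5]. Its $d^{3/2}$ comes from Kabluchko's formula for random cones in a halfspace [21]. General bounds for CAL use the disagreement coefficient or the size of a compression set for the version space [18, 25], and Balcan and Long [4] treat log-concave distributions. These analyses of CAL assume a target fixed in advance. For noisy labels, the usual approach is to change the algorithm so that it retains the best hypothesis [2]. We keep CAL, since a system bound by precedent cannot discount its earlier rulings.

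For the coin-flipping expert, the best bound we know how to obtain from earlier work is by counting, as in [20]. Given the cases, the labels have entropy $\mathbb E\,C_T$ bits, and at most $2T^{d-1}$ labelings are possible [13]. This gives $\mathbb E\,C_T\le(d-1)\log_2T+1$. Theorem 1 replaces this product of $d$ and $\log T$ by a sum. The term $2d$ is the capacity of a linear separator, found by Wendel [24] and Cover [13].

Several of our tools are borrowed. Lemma 1 is a consequence of Gaussian isoperimetry. Its limit for small cones also follows from Crofton's formula and the inequality $2\mathcal V_2\le\mathcal V_1^2$ for Euclidean intrinsic volumes, due to Chevet [11] and McMullen [22]. To control the first queries we use the statistical dimension of Amelunxen, Lotz, McCoy and Tropp [1]. The $O(d^{3/2})$ bound in Theorem 2 is the localization argument of [3, 4], which works unchanged for an adaptive expert. Repeated random cutting of convex cells has been studied by Cowan [14] and by Bárány and Domokos [7], among others. We know of no earlier use of such cuts to obtain a dimension-free query rate.

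Among models of judge-made law, Gennaioli and Shleifer [16] study biased judges who overrule or distinguish precedent. Baker and Mezzetti [6] and Callander and Clark [10] study courts that learn from the cases they hear. Hartline et al. [19] view the common law as a learning algorithm. Dutz et al. [15] let a litigator choose the cases brought before a high court whose hypothesis is fixed. Our question, how the caseload depends on the number of features when no hypothesis is fixed, appears to be new.

## 4 DISCUSSION

We have shown that the factor $d^{3/2}$ is the cost of staying faithful to one particular hypothesis, and that consistency alone can be much cheaper. Three qualifications are in order.

First, a law that settles quickly need not be a good law. In Vignette 3, the final law almost surely differs from the view of each judge. Likewise, a rapidly falling query rate is no evidence that CAL is learning its expert's hypothesis. By Corollary 1, it is exactly what happens after that hypothesis has been lost.

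Second, Theorem 1 holds at every horizon, but Theorem 3 is asymptotic. The time it takes to set in may depend on $d$ and $q$. A slightly noisy expert, for instance, behaves like a perfect one until the first reversed ruling. We do not claim that the constants $5$ and $27$ are optimal.

Third, the distribution matters. Suppose that each case is a Gaussian vector in one of $d/2$ mutually orthogonal planes, chosen uniformly. The problem then splits into $d/2$ planar problems, and by Proposition 1 every expert has rate at least $d/4$. Rulings can be sweeping only when cases involve many features at once. We do not know whether a dimension-free rate holds for all isotropic log-concave distributions.

## 5 PROOFS

Let $T_n$ be the round of the $n$th query, with $T_0=0$. Let $\mathcal F_n$ be the history through that round, and write $K_n=V_{T_n}$ and $p_n=p(K_n)$. The numbers $p_n$ are positive and nonincreasing. Given $\mathcal F_n$, the gap $T_{n+1}-T_n$ is geometric with parameter $p_n$, and the next queried case has law $\gamma$ conditioned on being open for $K_n$. By the Borel–Cantelli lemma, almost surely
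$$\frac1{n^2p_n}\le T_{n+1}-T_n\le\frac{n^2}{p_n}\quad\text{for all large }n.\tag{1}$$

### 5.1 Undecided experts

If $f$ is monotone under inclusion of cones and the expert is $\epsilon$-undecided, then, with $K=K_n$,
$$\mathbb E\,[f(K_n)-f(K_{n+1})\mid\mathcal F_n]\ge\epsilon\,\mathbb E\,[\,2f(K)-f(K^+)-f(K^-)\mid X\text{ is open}\,].\tag{2}$$

Lemma 1 gives little when $p$ is close to one, so we need a second functional. Let $\Pi_K$ be the Euclidean projection onto $K$, and let $G\sim\gamma$. The *statistical dimension* of $K$ is
$$\delta(K)=\mathbb E\,|\Pi_KG|^2=d-\mathbb E\operatorname{dist}(G,K)^2 .$$

We use the following standard facts about the conic intrinsic volumes $v_0(K),\ldots,v_d(K)$; see [1] and [23, Section 6.5]. They sum to one, $v_0(K)$ is the Gaussian measure of the polar cone, and $\delta(K)=\sum_kk\,v_k(K)$. Crofton's formula states that $\mathbb E\,v_k(K\cap X^\perp)=v_{k+1}(K)$ for $1\le k\le d-1$.

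**Lemma 2.** *Let $\delta=\delta(K)$ and $\nu=v_0(K)=(1-p(K))/2$. Then $\nu\le e^{-(\delta-1)/2}$, and*
$$\mathbb E\,[\,2\delta-\delta(K^+)-\delta(K^-)\mid X\text{ is open}\,]\ge\frac{1-\nu(1+2\delta)}{p(K)}.$$

*Proof.* The function $F(G)=|\Pi_KG|$ is 1-Lipschitz and vanishes on the polar cone. Gaussian concentration gives $\nu\le e^{-(\mathbb EF)^2/2}$, and the Poincaré inequality gives $(\mathbb EF)^2\ge\delta-1$. This proves the first claim.

Let $K^0=K\cap X^\perp$, and suppose that $\Pi_KG$ lies in $K^+$, say. Then $\operatorname{dist}(G,K^+)=\operatorname{dist}(G,K)$. The segment from $\Pi_KG$ to $\Pi_{K^-}G$ meets $K^0$, so by convexity $\operatorname{dist}(G,K^-)=\operatorname{dist}(G,K^0)$. It follows that
$$\delta(K^+)+\delta(K^-)=\delta+\delta(K^0).$$
Crofton's formula gives $\mathbb E\,\delta(K^0)=\delta-1+\nu$. Since $\delta(K^0)\ge0$, the expectation in the lemma is at least $\delta-(\delta-1+\nu)/p(K)$. Substituting $p(K)=1-2\nu$ gives the claim. □

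*Proof of Theorem 1(1).* Choose an absolute constant $p_*\in(0,0.95)$ such that $\psi\le4/5$ on $(0,p_*]$. We divide the queries into three phases, placing query $n+1$ according to the value of $p_n$.

*Phase 1: $p_n>0.95$.* Let $\tau$ be the number of such $n$. Write $\delta_n,\nu_n$ for the quantities of Lemma 2 at $K_n$, and put $e_n=\nu_n(1+2\delta_n)$. For $n<\tau$ we have $\nu_n<1/40$, so either $e_n=0$ or
$$e_n\le\nu_n\bigl(3+4\log(1/\nu_n)\bigr)\le1/2 .$$
By (2) and Lemma 2, on the event $\{n<\tau\}$,
$$\mathbb E\,[\delta_n-\delta_{n+1}\mid\mathcal F_n]\ge\epsilon(1-e_n)\ge\epsilon/2.\tag{3}$$

The sequence $\delta_n$ is nonnegative and nonincreasing. Summing (3) over the $n<\tau$ with $\delta_n\le k$ shows that the expected number of such $n$ is at most $2k/\epsilon$. If $k-1<\delta_n\le k$, then $e_n\le(1+2k)e^{-(k-2)/2}$. Now sum the first inequality in (3) over all $n<\tau$, using $\delta_0=d$:
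$$\epsilon\,\mathbb E\,\tau\le d+\epsilon\,\mathbb E\sum_{n<\tau}e_n\le d+\sum_{k\ge1}2k(1+2k)e^{-(k-2)/2}=d+O(1).$$

*Phase 2: $p_*<p_n\le0.95$.* Let $c>0$ be the minimum of $p(1-\psi(p))$ on $[p_*,0.95]$. By (2) and Lemma 1, each query in this phase decreases $p_n$ by at least $c\epsilon$ in conditional expectation. So the expected number of these queries is at most $1/(c\epsilon)$.

*Phase 3: $p_n\le p_*$.* Let $\tau'$ be the first such $n$. By (2) and Lemma 1, $\mathbb E\,p_{\tau'+j}\le(1-\epsilon/5)^j$. Given $\mathcal F_n$, query $n+1$ occurs by round $T$ with probability at most $Tp_n$. The expected number of queries in this phase by round $T$ is therefore at most
$$\sum_{j\ge0}\min\{1,Te^{-\epsilon j/5}\}\le1+\frac5\epsilon(\log T+1).$$

Adding the three bounds proves the claim. □

Part (2) of Theorem 1 is proved in Appendix A.

### 5.2 Small version spaces

Let $u$ be a unit vector. Say that $K$ is *$r$-small at $u$* if $K=\operatorname{cone}(u+L)$ for a convex body $L\subset u^\perp$ contained in the centered ball of radius $r$. Once a version space is $r$-small at $u$, so are all later ones. The angle between $u+y$ and $u+y'$ is at most $|y-y'|$ for $y,y'\in u^\perp$.

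Write a case as $X=zu+g$, where $g$ is standard Gaussian in $u^\perp$ and $z$ is an independent standard normal variable. Define
$$h(g)=\max_{y\in L}\langle g,y\rangle,\qquad b(g)=h(g)+h(-g),\qquad W(L)=\mathbb E\,h(g).$$
The Gaussian width $W=W(L)$ is monotone, homogeneous and translation invariant. It satisfies
$$\mathbb E\,b(g)=2W,\qquad \operatorname{diam}(L)/\sqrt{2\pi}\le W\le r\sqrt d.\tag{4}$$

The case is open exactly when $s=z+h(g)$ lies in $(0,b(g))$. A positive ruling then replaces $L$ by the cap
$$L(g,s)=\{y\in L:\langle g,y\rangle\ge h(g)-s\}.$$
A negative ruling on $X$ has the same effect as a positive ruling on $-X$.

Let $Q$ be the law on open cases under which $g$ has density $b(g)/(2W)$ with respect to Gaussian measure, and $U=s/b(g)$ is uniform on $(0,1)$ and independent of $g$. This law is invariant under $X\mapsto-X$.

**Lemma 3.** *Let $K$ be $r$-small at $u$, and let $\kappa=(1+r^2)^{d/2}$.*

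1. *$\sqrt{2/\pi}\,W/\kappa\le p(K)\le\sqrt{2/\pi}\,W$.*
2. *The law of $X$ conditioned on being open is at most $\kappa Q$.*
3. *The pieces of $L$ left by a positive and a negative ruling contain translates of $UL$ and $(1-U)L$, respectively.*

*Proof.* On open cases $|z|\le r|g|$, so the density of $z$ lies between $e^{-r^2|g|^2/2}/\sqrt{2\pi}$ and $1/\sqrt{2\pi}$. Since $b$ is homogeneous of degree one, rescaling $g$ gives $\mathbb E\,[b(g)e^{-r^2|g|^2/2}]=2W/\kappa$. This proves the first two claims. For the third, contract $L$ toward a point that maximizes, or minimizes, $\langle g,\cdot\rangle$. □

Let $D_t$ be the angular diameter of the set of unit vectors in $V_t$.

**Lemma 4.** *For every expert, $D_t\to0$ almost surely, and $(\mathbb E\,C_T^2)^{1/2}=O(d^{3/2}\log T)$ for $T\ge2$.*

*Proof.* The sets $\{x:\langle x,w\rangle\langle x,w'\rangle<0\}$ form a class of VC dimension $O(d)$. By the net theorem [8], for each fixed $c>0$ and any distribution, $O(d)$ samples meet every such set of measure at least $c$, with probability at least $3/4$. Two hypotheses that a case separates cannot both survive it. Hence, from any state, $O(d)$ rounds bring the diameter to at most $1/2$ with probability at least $3/4$.

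Now suppose that $D_t\le D\le1/2$. Then $V_t$ is $2D$-small at any of its unit vectors $u$, and $p(V_t)\le2D\sqrt d$. Take $y,y'\in u^\perp$ of norm at most $2D$ with $|y-y'|>D/2$. With probability at least $1/2$, the numbers $\langle g,y\rangle$ and $\langle g,y'\rangle$ lie in $[-6D,6D]$ and differ by at least $D/4$. Conditioned on $|z|\le6D$, the density of $z$ on that interval is at least $e^{-9/2}/(12D)$. So under this conditioning, a case separates $u+y$ from $u+y'$ with probability at least an absolute constant.

The event $|z|\le6D$ has probability $\Omega(D)$. Applying the net theorem to the conditioned law, a block of $O(d/D)$ rounds therefore separates all such pairs with probability at least $1/2$. When it does, the diameter falls to at most $D/2$. In particular, $D_t\to0$ almost surely.

Given the past, the number of queries in such a block is dominated by a binomial variable of mean $O(d^{3/2})$. A $k$th block is needed with probability at most $2^{1-k}$. By Minkowski's inequality, the number of queries made while the diameter lies in $(D/2,D]$ has $L^2$ norm $O(d^{3/2})$. The same argument covers the queries made while it exceeds $1/2$.

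Sum over $D=2^{-j}$ for $1\le j\le\lceil\log_2T\rceil$. The remaining queries up to round $T$ are dominated by a binomial variable of mean at most $2\sqrt d$. □

### 5.3 Experts with fixed views

For Theorem 3, averaging over the two rulings is no longer enough. We need the width to shrink even when the side is chosen adversarially, as long as the choice depends only on the direction of the cut and not on its position.

**Lemma 5.** *Let $\alpha:u^\perp\to[0,1]$ be measurable, with $\alpha(g)+\alpha(-g)=1$. Then*
$$\mathbb E_Q\,[\,2\alpha(g)\,W(L(g,s))\,]\le\tfrac{26}{27}\,W(L).$$

*Proof.* Let $g'$ be an independent standard Gaussian vector in $u^\perp$. For $0<\lambda<1$, put
$$R(g)=\mathbb E_{g'}h(g+\lambda g')-h(g).$$
By convexity, $R\ge0$. By homogeneity, $\mathbb E\,R=(\sqrt{1+\lambda^2}-1)W\le\lambda^2W/2$.

For every $s\ge0$, restricting the maximum to the cap gives
$$h(g+\lambda g')\ge h(g)-s+\lambda\max_{y\in L(g,s)}\langle g',y\rangle .$$
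Averaging over $g'$, we get $\lambda W(L(g,s))\le s+R(g)$. Since $L(g,s)=L$ for $s\ge b(g)$,
$$\int_0^{b(g)}\bigl(W-W(L(g,s))\bigr)\,ds\ge\int_0^\infty\Bigl(W-\frac{s+R(g)}\lambda\Bigr)_+ds=\frac{(\lambda W-R(g))_+^2}{2\lambda}.$$

By symmetry, $2\alpha$ is a probability density with respect to both $Q$ and Gaussian measure. Also $\mathbb E\,[2\alpha R]\le\lambda^2W$. Jensen's inequality now gives
$$W-\mathbb E_Q[2\alpha(g)W(L(g,s))]\ge\frac1{2W}\,\mathbb E\Bigl[2\alpha\,\frac{(\lambda W-R)_+^2}{2\lambda}\Bigr]\ge\frac{\lambda(1-\lambda)^2}4\,W.$$
Take $\lambda=1/3$. □

*Proof of Theorem 3.* Let $u$ be regular. Suppose that the expert is following $q$ and that $K_n=\operatorname{cone}(u+L_n)$ is $r$-small at $u$. Write $W_n=W(L_n)$. By Lemma 3(2) and the symmetry of $Q$,
$$\mathbb E\,[W_{n+1}\mid\mathcal F_n]\le\kappa\,\mathbb E_Q\bigl[(q(X)+1-q(-X))\,W(L_n(g,s))\bigr].$$

Put $2\alpha(g)=q(g)+1-q(-g)$, and let $\omega_r(g)$ be the oscillation of $q$ on the open ball in $\mathbb R^d$ of radius $2r|g|$ about $g$. An open case has $|X-g|\le r|g|$. So replacing the first factor in the expectation by $2\alpha(g)$ changes that factor by at most $\omega_r(g)+\omega_r(-g)$. By (4), $b(g)\le\sqrt{2\pi}\,|g|\,W_n$. Lemma 5 therefore gives
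$$\mathbb E\,[W_{n+1}\mid\mathcal F_n]\le\kappa\Bigl(\tfrac{26}{27}+\sqrt{2\pi}\,\mathbb E\,[\,|g|\,\omega_r(g)]\Bigr)W_n .$$

The coefficient does not depend on $L_n$. By regularity and dominated convergence, it tends to $26/27$ as $r\to0$. Since $26/27<e^{-1/27}$, we can choose $r(u)>0$ so that it is at most $e^{-1/27}$. From the first $n$ at which the expert follows $q$ and $K_n$ is $r(u)$-small at $u$, the process $e^{n/27}W_n$ is then a nonnegative supermartingale. Hence it is almost surely bounded.

The directions of the vectors $u+y$ with $y\in u^\perp$ and $|y|<r(u)$ form an open neighborhood of $u$ in the sphere. Countably many of these neighborhoods cover all the regular vectors. If $w_\infty$ is regular, then by Lemma 4 the unit vectors of $K_n$ eventually lie in one of them. By Lemma 3(1), $e^{n/27}p_n$ is thus bounded, almost surely on this event.

By (1), $\liminf_n n^{-1}\log T_n\ge1/27$, which proves the first claim. The second follows because, by Lemma 4, the variables $C_T/\log T$ are bounded in $L^2$ and hence uniformly integrable. □

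### 5.4 The most costly undecided expert

To prove Theorem 2, we use an expert who usually rules by the vote of a random surviving hypothesis. When $K=\operatorname{cone}(u+L)$, a *proportional* ruling keeps each piece of $L$ with probability proportional to its $(d-1)$-dimensional volume. Such rulings destroy volume slowly.

**Lemma 6.** *If $L'$ results from $L$ after $M\ge1$ rounds in which all rulings are proportional, then*
$$\mathbb E\log\frac{\operatorname{vol}L}{\operatorname{vol}L'}=O\bigl((M\,W(L))^{2/3}\bigr).$$

*Proof.* We can generate the labels by drawing $y$ uniformly from $L$, independently of the cases, and following $u+y$. Given the cases, $\operatorname{vol}L'/\operatorname{vol}L$ is the probability of the observed labels. So the left side is the conditional entropy of the $M$ labels given the $M$ cases.

Sudakov's inequality [17] says that for every $\rho>0$, the set $L$ has a $\rho$-net of cardinality $\exp(O(W^2/\rho^2))$. Let $y_0$ be a net point nearest to $y$. By the chain rule, the entropy is at most
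$$O(W^2/\rho^2)+M\cdot H(Y\mid X,y_0),$$
where $(X,Y)$ is a single labeled case.

Let $\zeta=\langle X,u+y_0\rangle/|u+y_0|$, and let $\theta\le\rho$ be the angle between $u+y$ and $u+y_0$. Given $y$, the projection of $X$ on a plane containing these two vectors has a uniform direction and an independent length $\ell$ of mean $\sqrt{\pi/2}$. The event $Y\ne\operatorname{sign}\zeta$ depends only on the direction and has probability $\theta/\pi$. On this event, $|\zeta|\le\ell\theta$.

Consider the predictor that gives this event probability $\frac12e^{-|\zeta|/\rho}$. Entropy is at most the expected logarithmic loss of any predictor, and $-\log(1-x)\le2x$ for $0\le x\le1/2$. So
$$H(Y\mid X,y_0)\le\frac\rho\pi\bigl(\log2+\sqrt{\pi/2}\bigr)+\mathbb E\,e^{-|\zeta|/\rho}\le2\rho .$$
Take $\rho=W^{2/3}M^{-1/3}$. □

*Proof of Theorem 2.* The upper bound follows from Theorem 1(1) and Lemma 4.

For the lower bound, let $m=c_0\min\{1/\epsilon,d^{3/2}\}$, where $c_0\le1/20$ is an absolute constant to be chosen. Fix $r>0$ with $\kappa\le2$ and $r\sqrt d\le m$. The expert flips fair coins until a time $t_0$ at which the version space is $r$-small at one of its unit vectors $u$. This time is almost surely finite by Lemma 4. Afterwards, on each open case, the expert independently flips a fair coin with probability $2\epsilon$ (a *whim*), and otherwise rules proportionally. This expert is $\epsilon$-undecided. Condition on the history through $t_0$.

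Divide the later rounds into stages $j=0,1,\ldots$. Let $L^{(j)}$ be the body at the start of stage $j$, and let $\pi_j$ be the probability of an open case at that time. By (4) and Lemma 3(1), $\pi_j\le m$. Stage $j$ lasts $M_j=\lfloor m/\pi_j\rfloor$ rounds, except that it ends immediately after a whim. Thus $m/2\le M_j\pi_j\le m$, and a whim occurs in the stage with conditional probability at most $2\epsilon m\le2c_0$.

We first bound the expected decrease of $\log\operatorname{vol}L$ in a stage, given the past.

* The decrease before any whim is at most the decrease in a coupled run of $M_j$ rounds without whims. By Lemma 3(1), $M_jW(L^{(j)})\le3m$. So by Lemma 6, its expectation is $O(m^{2/3})=O(c_0^{2/3}d)$.
* By Lemma 3(2) and (3), the expected decrease caused by a whim is at most $\kappa(d-1)\int_0^1\log(1/x)\,dx\le2(d-1)$. Whims therefore contribute at most $4c_0(d-1)$.

Choose $c_0$ so that the total is at most $(d-1)/100$ for all $d\ge2$. By (4) and Lemma 3(1),
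$$\pi_j\ge\frac{\operatorname{diam}L^{(j)}}{2\pi}\ge\frac{(\operatorname{vol}L^{(j)})^{1/(d-1)}}{2\pi}.$$
Hence, for a finite $B$ that depends only on $L^{(0)}$,
$$\mathbb E\log(1/\pi_j)\le B+j/100.\tag{5}$$

Consider the first $S=\lfloor\log T\rfloor$ stages. Call stage $j$ *bad* if it contains a whim, if $\pi_{j+1}<\pi_j/2$, or if $\pi_j<T^{-1/2}$. The second condition holds for at most $\log_2(1/\pi_S)$ stages, and we bound the probability of the third by Markov's inequality. By (5), the expected number of bad stages is at most
$$2c_0S+\frac{B+S/100}{\log2}+S\cdot\frac{2(B+S/100)}{\log T},$$
which is less than $S/2$ for large $T$.

A stage that is not bad ends by round $t_0+Sm\sqrt T$, which is at most $T$ for large $T$. The sum of $p(V_{t-1})$ over its rounds is at least $M_j\pi_j/2\ge m/4$. Therefore
$$\mathbb E\,C_T\ge\mathbb E\sum_{t_0<t\le T}p(V_{t-1})\ge mS/8$$
for large $T$. Removing the conditioning by Fatou's lemma, the rate is at least $m/8$. □

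## A ADDITIONAL PROOFS

*Proof of Theorem 1(2).* Draw an independent fair sign $\sigma_t$ for every round, and let the expert answer $\sigma_t$ if queried in round $t$. Let $t^*$ be the first round without a query. Given the cases through $t^*$ and the earlier signs, $\sigma_{t^*}$ differs from the forced label with probability $1/2$. In that event, no $w$ satisfies $\sigma_s\langle X_s,w\rangle>0$ for all $s\le t^*$.

By Wendel's theorem [24], the first $t$ of these inequalities have no solution with probability $\Pr(\mathrm{Bin}(t-1,1/2)\ge d)$. For $t\le2d$, Hoeffding's inequality therefore gives
$$\Pr(t^*\le t)\le2e^{-(2d-t)^2/(4d)} .$$
Hence $\mathbb E\,C_T\ge\sum_{t\le2d}\Pr(t^*>t)\ge2d-O(\sqrt d)$. □

*Proof of Proposition 1.* Choose $r>0$ so that $\kappa(1+\log2)<2$. By Lemma 4, from some stopping time on, the cones $K_n$ are $r$-small at a common unit vector. Let $W_n$ be the corresponding widths. By Lemma 3(3), whatever the ruling,
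$$0\le\log\frac{W_n}{W_{n+1}}\le\log\frac1{\min\{U,1-U\}} .$$

By Lemma 3(2), the right side has conditional mean at most $\kappa(1+\log2)$ and bounded conditional second moment. The strong law for martingales and Lemma 3(1) give $\limsup_n n^{-1}\log(1/p_n)<2$ almost surely. By (1), $T_n\le e^{2n}$ for all large $n$, which proves the claim. □
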